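\documentclass[letterpaper]{article}

\usepackage{charter}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage{parskip}
\usepackage[bookmarksnumbered]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\begin{center}
 {\Large The Approximate Carath\'eodory Theorem\\ via a Scalar Inequality}

 \vspace{4mm}
 Claude. Autonomous unpublished manuscript
\end{center}

\vspace{4mm}

\begin{abstract}
\noindent For $p\in\left[2,+\infty\right[$, every point of a compact convex set $\mathcal{C}\subset\mathbb{R}^n$ of $\ell_p$-diameter $D_p$ lies within $\ell_p$-distance $\epsilon$ of a convex combination of $\mathcal{O}(pD_p^2/\epsilon^2)$ vertices. Combettes and Pokutta showed that the Frank-Wolfe algorithm finds such a combination with either of its two standard step-size strategies. The usual proofs obtain the factor $p$ from Khintchine's inequality or from the smoothness of the $\ell_p$-norm. We obtain it by summing over the coordinates an inequality for two real numbers, which follows from $(1+u/p)^p\leq1+u+u^2$ for $|u|\leq1$. This proves the theorem, and the guarantee for the open-loop strategy, without probability, duality, derivatives, or H\"older's inequality. The closed-loop strategy reduces to the same argument because its step never passes the minimum along the search direction.
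\end{abstract}

\section{Introduction}

Consider a point $x^*$ in a compact convex set $\mathcal{C}\subset\mathbb{R}^n$. Writing $x^*$ exactly as a convex combination of vertices takes up to $n+1$ of them \cite{cara}. If an error $\epsilon$ in the $\ell_p$-norm is allowed, with $p\in\left[2,+\infty\right[$, then the dimension disappears from the count: by the \emph{approximate} Carath\'eodory theorem, $\mathcal{O}(pD_p^2/\epsilon^2)$ vertices suffice, $D_p$ being the $\ell_p$-diameter of $\mathcal{C}$ \cite{pisier,barman}. This order is optimal \cite{mirrokni}. For $p=2$, the proof amounts to expanding a square. How much more is needed for general $p$?

The argument of Maurey \cite{pisier} and Barman \cite{barman} samples vertices from an exact decomposition of $x^*$, symmetrizes, and applies Khintchine's inequality with a constant of order $\sqrt{p}$. The deterministic arguments select one vertex at a time and rely on the geometry of the norm. Donahue, Darken, Gurvits, and Sontag \cite{donahue} and Ivanov \cite{ivanov} use the modulus of smoothness. Mirrokni, Paes Leme, Vladu, and Wong \cite{mirrokni} use mirror descent and the strong convexity of the squared dual norm. Combettes and Pokutta \cite[Cor.~5.1]{cp} prove that the Frank-Wolfe algorithm (FW) \cite{fw} attains the bound, with the open-loop and with the closed-loop step-size strategy. This is the statement that we reprove.

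The proof in \cite{cp} combines the convergence rates of FW with the $(p-1)$-smoothness of $(1/2)\|\cdot\|_p^2$, obtained by duality. The shortest complete version of it that we know replaces duality with the direct computation in \cite[Lem.~2.4]{dumbgen}: differentiate the squared norm twice along a line, away from the origin, discard a negative term, apply H\"older's inequality, and integrate twice. Table~\ref{tab:lit} compares these approaches.

\begin{table}[h]
 \caption{The estimates behind the bound $\mathcal{O}(pD_p^2/\epsilon^2)$.}
 \label{tab:lit}
 \centering
 \small
 \begin{tabular}{lll}
  \toprule
  \textbf{Method}&\textbf{Reference}&\textbf{Main estimate}\\
  \midrule
  Sampling&\cite{pisier,barman}&Khintchine's inequality\\
  Greedy selection&\cite{donahue,ivanov}&Modulus of smoothness of $\ell_p$\\
  Mirror descent&\cite{mirrokni}&Strong convexity of $\|\cdot\|_{p/(p-1)}^2$\\
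  FW&\cite{cp}&Smoothness of $\|\cdot\|_p^2$\\
  \midrule
  One exchange&Corollary~\ref{cor:swap}&$(1+u/p)^p\leq1+u+u^2$ for $|u|\leq1$\\
  FW, open-loop&Theorem~\ref{th:open}&The same\\
  FW, closed-loop&Theorem~\ref{th:closed}&The same, and Lemma~\ref{lem:mono}\\
  \bottomrule
 \end{tabular}
\end{table}

\paragraph{Contributions.} We analyze the same iterates as \cite{cp}, but through $\|x-x^*\|_p^p$, which is a sum over the coordinates. We show that a crude bound on each summand already gives the optimal order. At distance $r$ from $x^*$, a step of size $\gamma$ multiplies this sum by at most
\begin{align*}
 1-p\gamma+5(p\gamma D_p/r)^2,
\end{align*}
provided that $p\gamma D_p\leq r$. The error carries a factor $p^2$ but the gain carries a factor $p$, so the gain prevails as soon as $r^2\geq10p\gamma D_p^2$. The existence theorem then follows by exchanging one vertex, and the rate of FW with the open-loop strategy follows by a short induction. The closed-loop strategy needs one more lemma, which is the only place where we use a derivative or H\"older's inequality.

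Several ingredients have precedents. Up to constants, our scalar inequality (Lemma~\ref{lem:scalar}) is a weakening of a bound that Adil, Peng, and Sachdeva use in $\ell_p$-regression \cite[Lem.~B.1]{aps}; see \cite[Lem.~2.5]{akps} for a proof by calculus. We derive it instead from the exponential estimates familiar from multiplicative weights \cite{ahk}. The distinction between iterates far from and close to the target appears in \cite[Sec.~4]{ivanov}, and exchange arguments are known from the study of coresets \cite{bc}. What we have not found in earlier work is that this coordinatewise bound can replace the estimates in the upper half of Table~\ref{tab:lit}, at the cost of an absolute constant only.

\paragraph{Outline.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:fw} proves the scalar inequality and the resulting one-step estimate. Convergence rates follow in Section~\ref{sec:cv} and cardinality bounds in Section~\ref{sec:cara}. Section~\ref{sec:other}, which is not needed for the main result, treats $p\in\left]1,2\right[$.

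\section{Notation and definitions}
\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ for the standard inner product of $\mathbb{R}^n$, $[x]_i$ for the entries of a vector $x$, and $\|x\|_p=(\sum_i|[x]_i|^p)^{1/p}$. For $p>1$ and $a\in\mathbb{R}$, let $\psi(a)=\operatorname{sign}(a)|a|^{p-1}$. We apply $\psi$ to vectors entry by entry, so that $\langle x,\psi(x)\rangle=\|x\|_p^p$.

A vertex of a compact convex set $\mathcal{C}\subset\mathbb{R}^n$ is an extreme point. By Minkowski's theorem, $\mathcal{C}$ is the convex hull of its vertices; in particular, every linear function attains its minimum over $\mathcal{C}$ at a vertex. A point has cardinality at most $m$ if it is a convex combination of at most $m$ vertices.

\begin{fact}
 \label{fact}
 For all $p\geq1$ and $u\in\left[-1,1\right]$,
 \begin{align*}
  1+u\leq(1+u/p)^p\leq e^u\leq1+u+u^2.
 \end{align*}
\end{fact}

The first inequality is Bernoulli's, the second follows from $1+s\leq e^s$, and the third follows from the exponential series, since $\sum_{k\geq2}1/k!\leq1$.

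\section{Frank-Wolfe and a scalar inequality}
\label{sec:fw}

Let $p\in\left[2,+\infty\right[$ and $x^*\in\mathcal{C}$. Following \cite{cp}, we look for a point of low cardinality that nearly solves
\begin{align}
 \min_{x\in\mathcal{C}}\frac{1}{2}\|x-x^*\|_p^2.\label{pb}
\end{align}
Lemma~\ref{lem:scalar} bounds the effect of a step on one coordinate, and Lemma~\ref{lem:step} adds up the coordinates.

\begin{lemma}
 \label{lem:scalar}
 Let $p\in\left[2,+\infty\right[$, $\delta\in\left[0,1\right]$, and $a,b\in\mathbb{R}$. Then
 \begin{align*}
  |a+\delta b/p|^p
  \leq|a|^p+\delta b\psi(a)+\delta^2(|a|^p+4|b|^p).
 \end{align*}
\end{lemma}

\begin{proof}
 If $|\delta b|<|a|$, then Fact~\ref{fact} with $u=\delta b/a$ gives
 \begin{align*}
  |a+\delta b/p|^p
  =|a|^p(1+u/p)^p
  \leq|a|^p+\delta b\psi(a)+\delta^2|a|^{p-2}b^2,
 \end{align*}
 and $|a|^{p-2}b^2\leq\max\{|a|,|b|\}^p\leq|a|^p+|b|^p$. If $|a|\leq|\delta b|$, then Fact~\ref{fact} with $u=1$ gives
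 \begin{align*}
  |a+\delta b/p|^p-\delta b\psi(a)
  \leq\big((1+1/p)^p+1\big)|\delta b|^p
  \leq4\delta^2|b|^p.
 \end{align*}
\end{proof}

\begin{lemma}
 \label{lem:step}
 Let $p\in\left[2,+\infty\right[$ and let $x,d\in\mathbb{R}^n$ satisfy $\|x\|_p\leq1$, $\|d\|_p\leq1$, and $\langle d,\psi(x)\rangle\leq-\|x\|_p^p$. If $0<\gamma\leq\|x\|_p^2/(10p)$, then
 \begin{align*}
  \|x+\gamma d\|_p\leq(1-\gamma/2)\|x\|_p.
 \end{align*}
\end{lemma}

\begin{proof}
 Let $r=\|x\|_p$ and $\delta=p\gamma/r$. The bound on $\gamma$ gives $\delta\leq r/10\leq1$ and $5\delta^2\leq p\gamma/2$. Summing Lemma~\ref{lem:scalar} over $i$, with $a=[x]_i$ and $b=r[d]_i$, we get
 \begin{align*}
  \|x+\gamma d\|_p^p
  \leq(1-p\gamma+5\delta^2)r^p
  \leq(1-p\gamma/2)r^p
  \leq(1-\gamma/2)^pr^p,
 \end{align*}
 where the last step is Fact~\ref{fact} with $u=-p\gamma/2$.
\end{proof}

FW supplies directions of the kind required by Lemma~\ref{lem:step}. Algorithm~\ref{fw} is FW for problem~\eqref{pb}, as in \cite{cp}. We have only dropped the positive factor $\|x_t-x^*\|_p^{2-p}$ from the gradient in Line~\ref{fw:lmo}, which does not affect the choice of the vertex.

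\begin{algorithm}[h]
\caption{Frank-Wolfe (FW) for problem~\eqref{pb}}
\label{fw}
\begin{algorithmic}[1]
\REQUIRE A vertex $x_0$ of $\mathcal{C}$ and step-sizes $\gamma_t\in\left[0,1\right]$.
\FOR{$t=0,1,2,\ldots$}
\STATE $v_t\leftarrow$ any vertex minimizing $v\mapsto\langle v,\psi(x_t-x^*)\rangle$ over $\mathcal{C}$\label{fw:lmo}
\STATE $x_{t+1}\leftarrow x_t+\gamma_t(v_t-x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence rates}
\label{sec:cv}

\begin{assumption}
 \label{aspt}
 The set $\mathcal{C}\subset\mathbb{R}^n$ is compact and convex, contains $x^*$, and has diameter $D_p>0$ in the $\ell_p$-norm.
\end{assumption}

The two strategies considered in \cite{cp} are the \emph{open-loop} strategy
\begin{align}
 \gamma_t\leftarrow\theta_t,\quad\text{where }\theta_t=\frac{2}{t+2},\label{open}
\end{align}
and the \emph{closed-loop} strategy
\begin{align}
 \gamma_t\leftarrow\min\left\{\frac{\langle x_t-v_t,\psi(x_t-x^*)\rangle}{(p-1)\|x_t-x^*\|_p^{p-2}\|x_t-v_t\|_p^2},1\right\},\label{closed}
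\end{align}
with $\gamma_t\leftarrow0$ if $x_t=x^*$. In both cases the algorithm commutes with translations and dilations, so \emph{in all proofs we assume that $x^*=0$ and $D_p=1$}. Let $r_t=\|x_t\|_p$ and $d_t=v_t-x_t$. Since $0\in\mathcal{C}$, Line~\ref{fw:lmo} ensures $\langle v_t,\psi(x_t)\rangle\leq0$. Hence
\begin{align}
 r_t\leq1,\qquad\|d_t\|_p\leq1,\qquad\langle d_t,\psi(x_t)\rangle\leq-r_t^p,\label{key}
\end{align}
which are the conditions on $x$ and $d$ in Lemma~\ref{lem:step}.

\subsection{The open-loop strategy}

An iterate far from the target moves closer by Lemma~\ref{lem:step}, and an iterate close to the target stays close because the step is small.

\begin{theorem}
 \label{th:open}
 Under Assumption~\ref{aspt} with $p\in\left[2,+\infty\right[$, the iterates of FW (Algorithm~\ref{fw}) with the open-loop strategy~\eqref{open} satisfy, for all $t\geq0$,
 \begin{align}
  \|x_t-x^*\|_p\leq6D_p\sqrt{\frac{p}{t+1}}.\label{rate}
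 \end{align}
\end{theorem}

\begin{proof}
 The bound holds at $t=0$ since $r_0\leq1$. Assume that it holds at $t$. If $r_t^2\geq10p\theta_t$, then by Lemma~\ref{lem:step},
 \begin{align}
  r_{t+1}\leq\frac{t+1}{t+2}\,r_t\leq6\sqrt{\frac{p}{t+2}}.\label{far}
 \end{align}
 Otherwise, by the triangle inequality and $\theta_t\leq\sqrt{\theta_t}\leq\sqrt{p/(t+2)}$,
 \begin{align}
  r_{t+1}\leq r_t+\theta_t\leq(\sqrt{20}+1)\sqrt{\frac{p}{t+2}}\leq6\sqrt{\frac{p}{t+2}}.\label{near}
 \end{align}
\end{proof}

Since $x_t$ has cardinality at most $t+1$, this already completes a constructive proof of the approximate Carath\'eodory theorem.

\subsection{The closed-loop strategy}

To reuse this induction, it is enough to know that the closed-loop step does at least as well as any shorter step.

\begin{lemma}
 \label{lem:mono}
 Under Assumption~\ref{aspt} with $p\in\left[2,+\infty\right[$, let $\gamma_t$ be given by~\eqref{closed}. Then $s\mapsto\|x_t+s(v_t-x_t)-x^*\|_p$ is nonincreasing on $\left[0,\gamma_t\right]$.
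\end{lemma}

\begin{proof}
 We may assume that $r_t>0$. The function $\varphi(s)=\|x_t+sd_t\|_p^p$ is convex and twice differentiable, and $\varphi'(0)=p\langle d_t,\psi(x_t)\rangle<0$ by~\eqref{key}. In particular $d_t\neq0$, so $\varphi$ has a minimizer $s^*>0$ and is nonincreasing on $\left[0,s^*\right]$. On this interval $\|x_t+sd_t\|_p\leq r_t$, so by H\"older's inequality,
 \begin{align*}
  \varphi''(s)
  =p(p-1)\sum_{i=1}^n|[x_t+sd_t]_i|^{p-2}[d_t]_i^2
  \leq M,
 \end{align*}
 where $M=p(p-1)r_t^{p-2}\|d_t\|_p^2$. By~\eqref{closed} and the mean value theorem, $M\gamma_t\leq-\varphi'(0)=\varphi'(s^*)-\varphi'(0)\leq Ms^*$. Thus $\gamma_t\leq s^*$.
\end{proof}

\begin{theorem}
 \label{th:closed}
 Under Assumption~\ref{aspt} with $p\in\left[2,+\infty\right[$, the iterates of FW (Algorithm~\ref{fw}) with the closed-loop strategy~\eqref{closed} satisfy~\eqref{rate} for all $t\geq0$.
\end{theorem}

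\begin{proof}
 We repeat the induction. If $r_t^2\geq10p\theta_t$, then $\gamma_t\geq r_t^2/(p-1)\geq\theta_t$ by~\eqref{closed} and~\eqref{key}. Lemma~\ref{lem:mono} gives $r_{t+1}\leq\|x_t+\theta_td_t\|_p$, so~\eqref{far} holds by Lemma~\ref{lem:step}. Otherwise, Lemma~\ref{lem:mono} gives $r_{t+1}\leq r_t$, so~\eqref{near} holds.
\end{proof}

\begin{remark}
 The closed-loop strategy calls for a finer estimate than Lemma~\ref{lem:scalar} because its convergence depends on the constant in its definition. If the denominator in~\eqref{closed} is halved, then for $p=2$, $\mathcal{C}=\left[-1,1\right]$, and $x^*=0$, the iterates alternate between $1$ and $-1$.
\end{remark}

\section{Application to the approximate Carath\'eodory theorem}
\label{sec:cara}

Corollary~\ref{cor:fw} is \cite[Cor.~5.1]{cp} with an explicit constant.

\begin{corollary}
 \label{cor:fw}
 Under Assumption~\ref{aspt} with $p\in\left[2,+\infty\right[$, let $\epsilon>0$ and $m=\lceil36pD_p^2/\epsilon^2\rceil$. With either strategy~\eqref{open} or~\eqref{closed}, the iterate $x_{m-1}$ of FW (Algorithm~\ref{fw}) has cardinality at most $m$ and satisfies $\|x_{m-1}-x^*\|_p\leq\epsilon$.
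\end{corollary}

\begin{proof}
 The point $x_{m-1}$ is a convex combination of $x_0,v_0,\ldots,v_{m-2}$, and~\eqref{rate} bounds its distance to $x^*$.
\end{proof}

For existence alone, Section~\ref{sec:cv} can be skipped. One application of Lemma~\ref{lem:step} suffices, and it yields equal weights.

\begin{corollary}
 \label{cor:swap}
 Under Assumption~\ref{aspt} with $p\in\left[2,+\infty\right[$, for every integer $m\geq1$ there is an average $x$ of $m$ vertices, not necessarily distinct, such that $\|x-x^*\|_p<D_p\sqrt{10p/m}$.
\end{corollary}

\begin{proof}
 Assume again that $x^*=0$ and $D_p=1$, and let $\mathcal{S}$ be a finite set of vertices with $0\in\operatorname{conv}\mathcal{S}$. Let $x=(w_1+\cdots+w_m)/m$ have the least norm among all averages of $m$ points of $\mathcal{S}$, repetitions allowed. Some $w_j$ satisfies $\langle w_j,\psi(x)\rangle\geq\|x\|_p^p$, and some $v\in\mathcal{S}$ satisfies $\langle v,\psi(x)\rangle\leq0$. If $\|x\|_p^2\geq10p/m$, then Lemma~\ref{lem:step} with $d=v-w_j$ and $\gamma=1/m$ shows that replacing $w_j$ with $v$ strictly decreases the norm, a contradiction.
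\end{proof}

\section{The case \texorpdfstring{$p\in\left]1,2\right[$}{1<p<2}}
\label{sec:other}

For these exponents, the objective of~\eqref{pb} is not smooth, and \cite{cp} turns to a smoothed variant of FW. Our argument applies to Algorithm~\ref{fw} as it stands and recovers the dimension-free rate known from \cite{bourgain,donahue,ivanov}.

\begin{theorem}
 Under Assumption~\ref{aspt} with $p\in\left]1,2\right[$, the iterates of FW (Algorithm~\ref{fw}) with the open-loop strategy~\eqref{open} satisfy, for all $t\geq0$,
 \begin{align*}
  \|x_t-x^*\|_p\leq\frac{10D_p}{(t+1)^{(p-1)/p}}.
 \end{align*}
\end{theorem}

\begin{proof}
 Take $\delta=1$ in the proof of Lemma~\ref{lem:scalar}. In the first case we now have $|a|^{p-2}b^2\leq|b|^p$, and the second case is unchanged. Hence $|a+b/p|^p\leq|a|^p+b\psi(a)+4|b|^p$ for all $a,b\in\mathbb{R}$. Summing with $a=[x_t]_i$ and $b=p\theta_t[d_t]_i$ and using~\eqref{key},
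 \begin{align*}
  r_{t+1}^p\leq(1-p\theta_t)r_t^p+4(p\theta_t)^p.
 \end{align*}
 Let $\alpha=(p-1)/p$. If $r_t\geq8(t+2)^{-\alpha}$, then $r_t^p\geq8(p\theta_t)^{p-1}$, so $r_{t+1}^p\leq(1-p\theta_t/2)r_t^p$, and Fact~\ref{fact} gives $r_{t+1}\leq r_t(t+1)/(t+2)$. Otherwise, $r_{t+1}\leq r_t+\theta_t\leq10(t+2)^{-\alpha}$. The bound follows by induction from $r_0\leq1$.
\end{proof}

\section{Final remarks}

The optimal order $pD_p^2/\epsilon^2$ follows from an inequality for two real numbers and a sum over the coordinates. The price is a larger absolute constant: we obtain $\|x_t-x^*\|_p^2\leq36pD_p^2/(t+1)$, whereas the analysis in \cite{cp} gives $4(p-1)D_p^2/(t+2)$ for the open-loop strategy and twice that for the closed-loop strategy. The simplification is greatest for the existence theorem and the open-loop strategy. For the closed-loop strategy, Lemma~\ref{lem:mono} retains the H\"older step of the classical computation \cite{dumbgen}, though it avoids differentiating the squared norm and dealing with its singularity at the origin. We have not revisited the further results of \cite{cp} on improved bounds under additional assumptions, variants of the algorithm, and projections.

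{\small
\begin{thebibliography}{99}

\bibitem{akps}
D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva.
Fast algorithms for $\ell_p$-regression.
arXiv:2211.03963, 2022.

\bibitem{aps}
D.~Adil, R.~Peng, and S.~Sachdeva.
Fast, provably convergent IRLS algorithm for $p$-norm linear regression.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1907.07167.

\bibitem{ahk}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8:121--164, 2012.

\bibitem{bc}
M.~B\u{a}doiu and K.~L. Clarkson.
Optimal core-sets for balls.
\emph{Computational Geometry}, 40(1):14--22, 2008.

\bibitem{barman}
S.~Barman.
Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem.
In \emph{Proceedings of the 47th ACM Symposium on Theory of Computing}, pages 361--369, 2015.

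\bibitem{bourgain}
J.~Bourgain, A.~Pajor, S.~J. Szarek, and N.~Tomczak-Jaegermann.
On the duality problem for entropy numbers of operators.
In \emph{Geometric Aspects of Functional Analysis}, pages 50--63. Springer, 1989.

\bibitem{cara}
C.~Carath\'eodory.
\"Uber den Variabilit\"atsbereich der Koeffizienten von Potenzreihen, die gegebene Werte nicht annehmen.
\emph{Mathematische Annalen}, 64(1):95--115, 1907.

\bibitem{cp}
C.~W. Combettes and S.~Pokutta.
Revisiting the approximate Carath\'eodory problem via the Frank-Wolfe algorithm.
\emph{Mathematical Programming}, 197:191--214, 2023. Numbering as in arXiv:1911.04415.

\bibitem{donahue}
M.~J. Donahue, C.~Darken, L.~Gurvits, and E.~Sontag.
Rates of convex approximation in non-Hilbert spaces.
\emph{Constructive Approximation}, 13(2):187--220, 1997.

\bibitem{dumbgen}
L.~D\"umbgen, S.~A. van~de Geer, M.~C. Veraar, and J.~A. Wellner.
Nemirovski's inequalities revisited.
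\emph{American Mathematical Monthly}, 117(2):138--160, 2010. Numbering as in arXiv:0807.2245.

\bibitem{fw}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{ivanov}
G.~Ivanov.
Approximate Carath\'eodory's theorem in uniformly smooth Banach spaces.
\emph{Discrete \& Computational Geometry}, 66:273--280, 2021. Numbering as in arXiv:1904.06729.

\bibitem{mirrokni}
V.~Mirrokni, R.~Paes~Leme, A.~Vladu, and S.~C.-W. Wong.
Tight bounds for approximate Carath\'eodory and beyond.
In \emph{Proceedings of the 34th International Conference on Machine Learning}, 2017. arXiv:1512.08602.

\bibitem{pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, pages 1--12, 1980--1981.

\end{thebibliography}
}

\end{document}
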